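\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\bar{\mathbb B}}
\newcommand{\NY}{\widehat N_Y}
\newcommand{\bo}{\bar\omega}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{Exact conditions for the directional first order approach\\ to a class of bilevel programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider bilevel programs whose lower level program is nonconvex and has a fixed feasible set. Bai, Yao, Ye and Zhang replace such a lower level program by its first order condition over a directional neighborhood, assuming that its stationary point is locally unique. We remove uniqueness and obtain a necessary and sufficient condition. For a prox-regular feasible set and under a constraint qualification, the replacement is valid if and only if the stationary points met in the given direction satisfy the second order \emph{necessary} condition and the solution set does not jump away from them. For polyhedral or semialgebraic sets, metric subregularity suffices as the qualification, so solutions may be degenerate and non-isolated. We then derive directional M-stationarity in situations where the earlier reformulation does not exist. Under a rank condition, our two conditions are also necessary for M-stationarity to be valid throughout a directional neighborhood for all upper level objectives.
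\end{abstract}

\section{Introduction}
The subject of this paper is the bilevel program
\begin{equation}\label{BP}\tag{BP}
\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad y\in S(x),\quad G(x,y)\le0,
\end{equation}
in which $S(x)$ is the set of global solutions of the lower level program
\begin{equation}\tag{P(x)}
\min_y\ f(x,y)\quad\text{s.t.}\quad y\in Y.
\end{equation}
Here $x\in\R^n$, the set $Y\subseteq\R^m$ is closed, $F$ and $G=(G_1,\dots,G_q)$ are $C^1$, $f$ is $C^2$, and $S(x)\ne\emptyset$ for all $x$. No convexity is assumed. Whenever $y\in S(x)$, the pair $(x,y)$ solves the \emph{stationarity system}
\begin{equation}\label{stat}
\varphi(x,y):=(y,-\nabla_yf(x,y))\in\gph\NY,
\end{equation}
where $\NY$ is the regular normal cone. We call the solutions of \eqref{stat} \emph{stationary pairs} and denote their set by $\Sigma$. The first order approach replaces $\gph S$ by $\Sigma$ in \eqref{BP}. Our aim is to determine when this is legitimate.

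\subsection{The principal-agent problem}
Suppose that an agent takes a hidden action $y\in Y$ at cost $c(y)$, that output $j$ then occurs with probability $p_j(y)$, and that the contract grants the agent utility $x_j$ for this output. The principal faces an instance of \eqref{BP} with
\begin{equation}\label{PA}
f(x,y)=c(y)-\sum_{j=1}^nx_jp_j(y).
\end{equation}
Mirrlees \cite{M99} showed that the first order approach may fail for problems of this kind. Sufficient conditions for its validity usually restrict the shape of the output distribution; see \cite{Kir,Rog}.

\subsection{Existing approaches}
For a convex lower level program, $\gph S=\Sigma$, and Ye and Ye \cite{YY} derived M-stationarity from \eqref{stat} under calmness. Without convexity one may use the value function, either alone \cite{BY,YZ95} or together with first and second order conditions \cite{MYYZ,YZ10}. One may also reduce the problem locally to finitely many branches of minimizers \cite{JS}. The resulting optimality conditions involve multipliers for constraints other than \eqref{stat}.

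The closest work is that of Bai, Yao, Ye and Zhang \cite{BYYZ}. Fix $\bar y\in S(\bar x)$ and a direction $u$. They assume that, for all $x$ in a directional neighborhood of $\bar x$, a fixed ball around $\bar y$ contains
\begin{equation}\label{old}
\text{(i) exactly one stationary point,}\qquad\text{(ii) a point of }S(x).
\end{equation}
Then $\gph S$ and $\Sigma$ agree for these $x$ and for $y$ in the ball \cite[Theorem 3.1]{BYYZ}. This agreement is called an \emph{SCOP reformulation along $u$}, where SCOP stands for set constrained optimization problem. Together with directional metric subregularity, it gives M-stationarity in every critical direction $(u,v)$ \cite[Theorem 4.1]{BYYZ}. Condition (i) excludes non-isolated solutions, even in convex programs, and the tests offered for it are nondirectional conditions for Lipschitz stability.

An exact local theory is available for tilt perturbations $f(x,y)=f_0(y)-\langle x,y\rangle$ over ordinary neighborhoods. There, minimality of all nearby stationary points on a common neighborhood is Rockafellar's variational convexity \cite{R19}. Under prox-regularity it is characterized by semidefiniteness of generalized second derivatives \cite{Gfr24,KMP,PhR}. These results rest on local monotonicity of the subdifferential. Such monotonicity can fail in our setting even when the first order approach is valid; see Example \ref{exflat}.

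\subsection{The approach of this paper}
To see what can go wrong, take
\begin{equation}\label{corner}
Y=\R^2_+,\qquad f(x,y)=\tfrac12(y_1^2+y_2^2)+2y_1y_2-\langle x,y\rangle .
\end{equation}
For $x=t(2,3)$ with $t>0$ there are three stationary points. The point $t(0,3)$ is the solution. The point $t(4/3,1/3)$ is a \emph{strict saddle}, meaning that it violates the second order necessary condition. The point $t(2,0)$ is a local minimizer, separated from the solution by a \emph{jump} of order $t$.

One expects a third obstruction, namely degenerate stationary points that pass the second order test without being minimizers, as $0$ does for $y^3$. We prove that, under a constraint qualification, excluding the first two obstructions also excludes the third. The main results are the following.
\begin{itemize}
\item Theorem \ref{main} replaces \eqref{old} by two conditions that are necessary and sufficient: no strict saddle and no jump along $u$. Theorem \ref{main2} does the same in a joint direction $(u,v)$, under directional metric subregularity.
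\item Theorem \ref{opt} gives directional M-stationarity without local uniqueness and without an SCOP reformulation along $u$. Theorem \ref{converse} is a converse.
\item Corollary \ref{moving} treats lower level constraints that depend on $x$. Theorem \ref{global} is a global version, which applies to \eqref{PA} with multidimensional actions.
\end{itemize}
Unlike \cite[Theorem 3.1]{BYYZ}, our theorems assume that $Y$ is prox-regular. This assumption cannot be omitted; see Remark \ref{proxnec} and Example \ref{exsharp}.

The proof maximizes out the upper level variable, as in the sup-convolution of Lasry and Lions \cite{LL}. Stationary points of the resulting function of $y$ are exact stationary pairs for nearby parameters. Metric subregularity forces them to be local minimizers of this function unless they are strict saddles. A mountain pass argument then completes the proof.

\subsection{Organization}
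Section \ref{pre} collects definitions and tools. Section \ref{char} characterizes the lower level constraint. Section \ref{nec} treats optimality conditions and ends with an example to which Theorem \ref{opt} applies and \cite[Theorem 4.1]{BYYZ} does not.

\section{Preliminaries}\label{pre}
The cones $T_\Omega$, $\widehat N_\Omega$ and $N_\Omega$ are those of \cite{RW}. We write $\cB_r(a)$ for a closed ball, $C^\circ$ for a polar cone, and $t_+=\max\{t,0\}$. By $t_k\downarrow0$ we mean $0<t_k\to0$. The projection onto $Y$ is $P$, and $\partial P$ is its Clarke Jacobian. Pairs are abbreviated as $\omega=(x,y)$ and $\bo=(\bar x,\bar y)$. Finally,
\[
V(x):=\min_{y\in Y}f(x,y),\qquad B(\omega):=\nabla_x(\nabla_yf)(\omega)\in\R^{m\times n}.
\]

\begin{defn}[Directional Notions; see \cite{Gfr13}]
We write $a_k\xrightarrow{d}a$ if $a_k=a+t_kd_k$ with $t_k\downarrow0$ and $d_k\to d$. A directional neighborhood of $a$ in direction $d$ is a set
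\[
\big\{a+h\ \big|\ \|h\|<\varepsilon,\ \big\|\|d\|h-\|h\|d\big\|\le\delta\|h\|\|d\|\big\},\qquad\varepsilon,\delta>0.
\]
The cone $N_\Omega(a;d)$ consists of the limits of vectors $\zeta_k\in\widehat N_\Omega(a_k)$ with $a_k\xrightarrow{d}a$. A system $\phi(\omega)\in\Omega$ is metrically subregular at a solution $\bo$ in direction $d$ if, for some $\kappa$,
\begin{equation}\label{EB}
\dist(\omega,\phi^{-1}(\Omega))\le\kappa\dist(\phi(\omega),\Omega)
\end{equation}
on a directional neighborhood of $\bo$ in direction $d$. If no direction is named, then $d=0$.
\end{defn}
A property holds eventually along every sequence $a_k\xrightarrow{d}a$ if and only if it holds on some directional neighborhood, with $a$ itself removed when $d\ne0$.

\begin{defn}[Strict Saddle]
A pair $(x,y)\in\Sigma$ is a strict saddle if
\[
\liminf_{z\to y,\ z\in Y\setminus\{y\}}\frac{f(x,z)-f(x,y)}{\|z-y\|^2}<0.
\]
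\end{defn}
For a convex polyhedron $Y$, this means that $\langle w,\nabla^2_{yy}f(x,y)w\rangle<0$ for some $w$ in the critical cone $T_Y(y)\cap\{\nabla_yf(x,y)\}^\perp$. For $C^2$ inequalities satisfying the linear independence constraint qualification (LICQ), the same holds with the Hessian of the Lagrangian.

\begin{defn}[Prox-regularity; see {\cite[Section 13.F]{RW}}]
The set $Y$ is prox-regular at $(y_0,\zeta_0)\in\gph\NY$ if there are $\rho>0$ and an open neighborhood $W$ of $(y_0,\zeta_0)$ such that
\begin{equation}\label{prox}
\langle\zeta,z-y\rangle\le\tfrac\rho2\|z-y\|^2\qquad\forall(y,\zeta)\in W\cap\gph\NY,\ z\in Y.
\end{equation}
\end{defn}
It suffices to check \eqref{prox} for $z$ near $y_0$, since $\rho$ may be enlarged and $W$ shrunk. The inequality passes to limits, so $\gph\NY$ is closed relative to $W$. The next lemma is standard.

\begin{lem}\label{proj}
Assume \eqref{prox} and let $0<\lambda\le1/(2\rho)$. Then $P(y+\lambda\zeta)=y$ for all $(y,\zeta)\in W\cap\gph\NY$. On some open ball $O$ centered at $a_0:=y_0+\lambda\zeta_0$, the map $P$ is single-valued and $2$-Lipschitz, and $\partial P$ consists of symmetric matrices.
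\end{lem}
\begin{proof}
For $a=y+\lambda\zeta$, \eqref{prox} gives $\langle a-y,z-y\rangle\le\frac14\|z-y\|^2$ for all $z\in Y$. Hence $P(a)=y$. Adding two such inequalities gives $\|y-y'\|\le2\|a-a'\|$. If $a$ is near $a_0$ and $y\in P(a)$, then $y$ is near $y_0$, so $(y,(a-y)/\lambda)\in W\cap\gph\NY$ and the above applies. Finally, on $O$ the map $P$ is the gradient of the convex function $\frac12\|a\|^2-\frac12\dist^2(a,Y)$.
\end{proof}

\begin{defn}[Structured Set]
We call $Y$ structured at $(y_0,\zeta_0)$ if it is prox-regular there and, for some $\lambda$ as in Lemma \ref{proj}, $P$ is semialgebraic or piecewise $C^1$ near $a_0$. The latter means that $P$ is a continuous selection of finitely many $C^1$ maps.
\end{defn}
Prox-regular semialgebraic sets, such as convex polyhedra and spectrahedra, are structured. So is $Y=\{y\mid g(y)\le0\}$ with $g\in C^2$ under the Mangasarian--Fromovitz and constant rank qualifications. Indeed, this set is prox-regular \cite[Proposition 13.32]{RW}, and for small $\lambda$ the projection problem satisfies the strong second order sufficient condition. Together with the two qualifications, this makes its solution piecewise $C^1$ in the parameter \cite{RD}.

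Let $a_k\to a_0$. We call radii $r_k\downarrow0$ \emph{good for} $a_k$ if
\[
P(b_k)-P(a_k)-A_k(b_k-a_k)=o(r_k)\quad\text{whenever }b_k-a_k=O(r_k),\ A_k\in\partial P(b_k).
\]
Part (i) of the next lemma is the known semismoothness of $P$ \cite{BDL,Sch}. Part (ii) uses a count of bad scales, an idea familiar from \cite{CN}.

\begin{lem}\label{good}
Let $Y$ be structured at $(y_0,\zeta_0)$ and let $a_k\to a_0$.
\begin{itemize}
\item[(i)] If $r_k\downarrow0$ and $a_k-a_0=o(r_k)$, then the radii $r_k$ are good for $a_k$.
\item[(ii)] If $t_k\downarrow0$ and $0<s_k=o(t_k)$, then there are radii $r_k$, good for $a_k$, with $s_k=o(r_k)$ and $r_k=o(t_k)$.
\end{itemize}
\end{lem}
\begin{proof}
Take the ball $O$ small. For $a\in O$ and $\gamma\in(0,1)$, let $R(a,\gamma)$ be the set of radii $r=\|b-a\|$, $b\in O$, for which
\begin{equation}\label{bad}
\|P(b)-P(a)-A(b-a)\|>\gamma r\quad\text{for some }A\in\partial P(b).
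\end{equation}
We claim that $R(a,\gamma)$ is covered by $N$ intervals $[\varrho,N\varrho]$ with $\varrho>0$, where $N$ depends on $\gamma$ but not on $a$.

Suppose first that $P$ is a selection of $C^1$ maps $P_i$, with a common Lipschitz constant $l\ge2$ on $O$. Then $\partial P(b)$ lies in the convex hull of the $\nabla P_i(b)$ with $P_i(b)=P(b)$ \cite[Proposition 4.3.1]{Sch}. So we may take $A=\nabla P_i(b)$ in \eqref{bad} for such an $i$. Choose $r_\gamma>0$ such that the Taylor remainders of all $P_i$ are at most $\gamma r/2$ at distances $r\le r_\gamma$. For these $r$, \eqref{bad} gives
\[
\gamma r/2<\|P_i(a)-P(a)\|\le2lr.
\]
This confines $r$ to one interval with endpoint ratio $4l/\gamma$ for each $i$. The remaining radii lie between $r_\gamma$ and the diameter of $O$.

Suppose next that $P$ is semialgebraic. Each element of $R(a,\gamma)$ is a limit of radii for which \eqref{bad} holds at a point of differentiability $b$ with $A=\nabla P(b)$. For these radii choose such a point $b$ semialgebraically in $(a,r)$, and put
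\[
e(r)=(b-a)/r,\qquad h(r)=(P(b)-P(a))/r.
\]
By cell decomposition \cite{vdD}, these radii split into points and open intervals, in number bounded independently of $a$, such that all coordinates of $e$ and $h$ are $C^1$ and monotone on each interval. Differentiating $P(a+re)=P(a)+rh$ yields
\[
\gamma<\|h-\nabla P(b)e\|=r\|\nabla P(b)e'-h'\|\le r(2\|e'\|+\|h'\|).
\]
Since $\|e\|=1$ and $\|h\|\le2$, we obtain $\gamma\int dr/r\le8m$ on each interval. This proves the claim.

The claim with $a=a_0$ gives $P(b)-P(a_0)-A(b-a_0)=o(\|b-a_0\|)$ for $A\in\partial P(b)$, and (i) follows. For (ii), fix $\gamma$. For large $k$, the interval $[s_k,t_k]$ contains an interval $[\gamma r_k,r_k/\gamma]$ that misses $R(a_k,\gamma)$. This remains true with $\gamma=\gamma_k$ tending to $0$ slowly enough. The resulting radii are good, because at distances below $\gamma_kr_k$ the left side of \eqref{bad} is at most $4\gamma_kr_k$.
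\end{proof}

The last tool is a discrete form of the principle that a mountain pass level does not consist of local minima alone; compare \cite{PS}.

\begin{lem}\label{pass}
Let $K\subseteq\R^m$ be compact. Let $T:K\to K$ and $\Psi:K\to\R$ be continuous, with $\Psi(Tz)<\Psi(z)$ whenever $Tz\ne z$. If every fixed point of $T$ is a local minimizer of $\Psi$ on $K$, then $\ell(z):=\lim_k\Psi(T^kz)$ is constant on every connected subset of $K$.
\end{lem}
\begin{proof}
The function $\ell$ is an infimum of continuous functions, so its upper level sets are closed. It suffices to show that they are open in $K$.

Fix $z$ and put $c=\ell(z)$. The compact set $A$ of fixed points with value $c$ contains all cluster points of $T^kz$. Choose compact neighborhoods $U_1\supseteq U_2\supseteq U_3$ of $A$ in $K$ such that $\Psi\ge c$ on $U_1$, $T(U_2)\subseteq U_1$ and $T(U_3)\subseteq U_2$. A point of $U_2$ with value $c$ must be fixed, so $\Psi>c$ on $U_2\setminus A$. By compactness, $U:=\{w\in U_2\mid\Psi(w)<c+\eta\}$ lies in $U_3$ for some $\eta>0$. Then $T(U)\subseteq U$, and hence $\ell\ge c$ on $U$. Since $U$ is a neighborhood of some $T^kz$, we have $\ell=\ell\circ T^k\ge c$ near $z$.
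\end{proof}

\section{Exact characterization of the lower level constraint}\label{char}
We first state and discuss the two characterizations. They are proved in Sections \ref{sub1} and \ref{sub2}.

\begin{defn}[Qualified Pair]
A pair $\omega=(x,y)\in\Sigma$ is qualified if at least one of the following holds:
\begin{itemize}
\item[(Q1)] $y$ is a strict local minimizer of $f(x,\cdot)$ on $Y$;
\item[(Q2)] $\rank B(\omega)=m$;
\item[(Q3)] $Y$ is structured at $\varphi(\omega)$ and \eqref{stat} is metrically subregular at $\omega$.
\end{itemize}
\end{defn}
Conditions (Q2) and (Q3) pass to all nearby stationary pairs. A \emph{$u$-sequence} is a sequence $(x_k,y_k)\in\Sigma$ with $x_k\xrightarrow{u}\bar x$ and $y_k\to\bar y$.

\begin{thm}\label{main}
Let $\bar y\in S(\bar x)$, let $Y$ be prox-regular at $\varphi(\bo)$, and let $u\in\R^n$. Suppose that $\bo$ is qualified and that the terms of every $u$-sequence are eventually qualified; for instance, let {\rm(Q2)} or {\rm(Q3)} hold at $\bo$. Then the property
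\begin{itemize}
\item[$(\mathrm E_u)$] every $u$-sequence satisfies $y_k\in S(x_k)$ for all large $k$
\end{itemize}
holds if and only if both of the following hold:
\begin{itemize}
\item[$(\mathrm S_u)$] no $u$-sequence consists of strict saddles;
\item[$(\mathrm J_u)$] every $u$-sequence satisfies $\dist(y_k,S(x_k))\to0$.
\end{itemize}
\end{thm}

A \emph{$(u,v)$-sequence} is a sequence $(x_k,y_k)=\bo+t_kd_k\in\Sigma$ with $t_k\downarrow0$ and $d_k\to(u,v)$. We define $(\mathrm E_{u,v})$ and $(\mathrm S_{u,v})$ as above, using $(u,v)$-sequences.

\begin{thm}\label{main2}
Let $\bar y\in S(\bar x)$ and let $Y$ be prox-regular at $\varphi(\bo)$. Suppose either that $\rank B(\bo)=m$, or that $Y$ is structured at $\varphi(\bo)$ and \eqref{stat} is metrically subregular at $\bo$ in direction $(u,v)$. Then $(\mathrm E_{u,v})$ holds if and only if $(\mathrm S_{u,v})$ holds together with
\begin{itemize}
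\item[$(\mathrm J_{u,v})$] every $(u,v)$-sequence satisfies $\dist(y_k,S(x_k))=o(t_k)$.
\end{itemize}
\end{thm}

\begin{remark}
Property $(\mathrm E_u)$ is the SCOP reformulation along $u$, except that for $u\ne0$ it says nothing about the single fiber $x=\bar x$. That fiber plays no role in the optimality conditions, and under \eqref{old} it reduces to the point $\bo$. Assumption \eqref{old} gives (Q1) at every pair concerned, as well as $(\mathrm S_u)$ and $(\mathrm J_u)$. So for prox-regular $Y$, Theorem \ref{main} covers every case of \cite[Theorem 3.1]{BYYZ}.
\end{remark}

\begin{remark}
Condition $(\mathrm J_u)$ holds if $S$ is inner semicontinuous at $\bo$ in direction $u$, that is, if $\dist(\bar y,S(x_k))\to0$ whenever $x_k\xrightarrow{u}\bar x$. Tests for this are given in \cite[Proposition 3.1]{BYYZ}.

Suppose in addition that $Y$ is a convex polyhedron with critical cone $\mathcal K$ at $\bo$, and that $H=\nabla_{yy}^2f(\bo)$ satisfies $\langle w,Hw\rangle>0$ on $\mathcal K\setminus\{0\}$. Then $(\mathrm J_{u,v})$ holds if $v$ is the unique minimizer of $Q(w)=\frac12\langle w,Hw\rangle+\langle B(\bo)u,w\rangle$ on $\mathcal K$. This is the usual expansion of \cite{BS}. Solutions $\bar y+t_kw_k\in S(x_k)$ that tend to $\bar y$ have $w_k\in\mathcal K$ for large $k$ \cite[Lemma 2E.4]{DR}. Comparison with $\bar y+t_kv$ gives $Q(w_k)\le Q(v)+o(1+\|w_k\|^2)$, and so $w_k\to v$.
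\end{remark}

\begin{remark}\label{proxnec}
If $u=0$ and $\rank B(\bo)=m$, prox-regularity is itself necessary for $(\mathrm E_u)$. Indeed, $\varphi$ is then a submersion, so each $(y,\zeta)\in\gph\NY$ near $\varphi(\bo)$ equals $\varphi(x,y)$ for some $x$ near $\bar x$. By $(\mathrm E_u)$ we have $y\in S(x)$, and Taylor's formula gives \eqref{prox}. In this case Theorem \ref{main} decides $(\mathrm E_u)$ for every closed set $Y$.
\end{remark}

\begin{example}\label{exflat}
Let $Y=\R^3$, $A(y)=(y_1y_2,y_3)$ and
\[
f(x,y)=\tfrac14(\|A(y)\|^2-1)^2-\langle x,A(y)\rangle,\qquad\bar x=0,\quad\bar y=(1,1,0),\quad u=(1,0).
\]
Here $\nabla_yf=\nabla A^T[(\|A\|^2-1)A-x]$, and $\nabla A$ has rank $2$ near $\bar y$. So $\Sigma$ is locally given by $x=(\|A\|^2-1)A$, and (Q3) holds. On $\Sigma$ the Hessian in $y$ is $\nabla A^T[(\|A\|^2-1)I+2AA^T]\nabla A$, so the strict saddles are the pairs with $\|A\|<1$. They accumulate at $\bo$, but $u$-sequences eventually have $\|A\|>1$. Thus $(\mathrm S_u)$ holds. As $x_k\xrightarrow{u}0$ the optimal value of $A$ tends to $(1,0)$, which gives $(\mathrm J_u)$. Hence $(\mathrm E_u)$ holds. Since $f(x,\cdot)$ is constant on hyperbolas, \eqref{old} fails in every direction. Moreover $f(x,\cdot)$ is not convex near any of these solutions.
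\end{example}

\begin{example}\label{exsharp}
The standing assumptions cannot be dropped. In both cases below $\bo=0$.

(a) Let $Y=\R$ and $\nabla_yf=y(y-x^2)^2$. Then $S(x)=\{0\}$, there are no strict saddles, and both jump conditions hold for $(u,v)=(1,0)$. Yet the stationary pairs $(x,x^2)$ with $x\ne0$ are not optimal. These pairs are not qualified.

(b) Let $Y=\{y\in\R^2_+\mid y_1y_2=0\}$ and $f=\frac12\|y-x\|^2$. All stationary pairs satisfy (Q1) and (Q2), and $(\mathrm J_u)$ holds. Yet for $x=tu$ with $u=(1,2)$, the stationary point $(t,0)$ is not optimal. Here $Y$ is not prox-regular.
\end{example}

\subsection{Maximizing out the upper level variable}\label{sub1}
The first lemma is where metric subregularity is used. It rules out approximate stationary points whose residual is radial and lies in a direction that the parameter does not affect.

\begin{lem}\label{radial}
Let $(x_k,y_k)\in\Sigma$ converge to $\omega_0\in\Sigma$, and let $r_k\downarrow0$ and $\alpha_k\downarrow0$. Suppose that the pairs $(\hat x_k,z_k)$ satisfy
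\begin{equation}\label{rad}
\begin{gathered}
0\in\nabla_yf(\hat x_k,z_k)+\alpha_k(z_k-y_k)+\NY(z_k),\qquad\|z_k-y_k\|/r_k\to1,\\
\|\hat x_k-x_k\|+\|\nabla_xf(x_k,z_k)-\nabla_xf(x_k,y_k)\|=o(r_k).
\end{gathered}
\end{equation}
Then $\rank B(\omega_0)<m$. Suppose moreover that $Y$ is structured at $\varphi(\omega_0)$ and that the radii $r_k$ are good for $a_k:=y_k-\lambda\nabla_yf(x_k,y_k)$. Then there is no $\kappa$ for which the error bound \eqref{EB} for the system \eqref{stat} holds at $(\hat x_k,z_k)$ for all large $k$.
\end{lem}
\begin{proof}
Put $B=B(\omega_0)$, $H=\nabla^2_{yy}f(\omega_0)$ and $w_k=z_k-y_k$. By \eqref{rad}, $B^Tw_k=o(r_k)$, which proves the first assertion. Next put
\[
\zeta_k:=-\nabla_yf(\hat x_k,z_k)-\alpha_kw_k\in\NY(z_k),\qquad\eta_k:=\zeta_k+\nabla_yf(x_k,y_k)=-Hw_k+o(r_k).
\]
The residual of \eqref{stat} at $(\hat x_k,z_k)$ is at most $\alpha_k\|w_k\|$. If the error bound holds, there are pairs $(\hat x_k+\Delta x_k,z_k+\Delta z_k)\in\Sigma$ with $\Delta x_k,\Delta z_k=O(\alpha_kr_k)$. Since $\nabla^2f$ is continuous,
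\[
\Delta\zeta_k:=-\nabla_yf(\hat x_k+\Delta x_k,z_k+\Delta z_k)-\zeta_k=\alpha_kw_k-B\Delta x_k-H\Delta z_k+o(\alpha_kr_k).
\]
We compute $I_k:=\langle w_k,\Delta\zeta_k\rangle-\langle\eta_k,\Delta z_k\rangle$ in two ways. By the symmetry of $H$,
\begin{equation}\label{I1}
I_k=\alpha_k\|w_k\|^2-\langle B^Tw_k,\Delta x_k\rangle-\langle Hw_k+\eta_k,\Delta z_k\rangle+o(\alpha_kr_k^2)=\alpha_kr_k^2(1+o(1)).
\end{equation}
Now let $b_k=z_k+\lambda\zeta_k$ and $\Delta b_k=\Delta z_k+\lambda\Delta\zeta_k=O(\alpha_kr_k)$. Then $b_k-a_k=w_k+\lambda\eta_k=O(r_k)$. For large $k$, Lemma \ref{proj} gives
\[
P(a_k)=y_k,\qquad P(b_k)=z_k,\qquad P(b_k+\Delta b_k)=z_k+\Delta z_k.
\]
By the mean value theorem \cite[Proposition 2.6.5]{Cl}, $\Delta z_k=A_k\Delta b_k$, where $A_k$ is a convex combination of elements of $\partial P$ at points of the segment $[b_k,b_k+\Delta b_k]$. The matrix $A_k$ is symmetric. As the radii are good and $\Delta b_k=o(r_k)$, we have $A_k(b_k-a_k)=w_k+o(r_k)$. Therefore
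\[
\lambda I_k=\langle w_k,\Delta b_k\rangle-\langle b_k-a_k,\Delta z_k\rangle=\langle w_k-A_k(b_k-a_k),\Delta b_k\rangle=o(\alpha_kr_k^2),
\]
which contradicts \eqref{I1}.
\end{proof}

Let $D\subseteq\R^n$ and $Z\subseteq\R^m$ be closed balls, and let $L>0$ bound $\|\nabla^2f\|$ on $D\times Z$. Let $\theta$ be a function with Lipschitz gradient such that $\theta-L\|\cdot\|^2$ is convex. Define
\begin{equation}\label{env}
\Phi(z):=\max_{x'\in D}\{f(x',z)-\theta(x')\},\qquad z\in Z.
\end{equation}
The maximand is strongly concave with modulus $L$. So it has a unique maximizer $\chi(z)$, and
\begin{equation}\label{chi}
L\|\chi(z)-\chi(z')\|\le\|\nabla_xf(\chi(z'),z)-\nabla_xf(\chi(z'),z')\|\le L\|z-z'\|.
\end{equation}
By Danskin's theorem, $\nabla\Phi(z)=\nabla_yf(\chi(z),z)$, and this gradient is $2L$-Lipschitz. In particular, $z$ is stationary for $\Phi$ on $Y$ exactly when $(\chi(z),z)\in\Sigma$.

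\begin{lem}\label{locmin}
Let $y_0\in\inte Z$ and $x_0:=\chi(y_0)\in\inte D$. If $(x_0,y_0)$ is a qualified stationary pair and is not a strict saddle, then $y_0$ is a local minimizer of $\Phi$ on $Y$.
\end{lem}
\begin{proof}
Since $\nabla\theta(x_0)=\nabla_xf(x_0,y_0)$, the gradient of the maximand at $x_0$ is $q(z):=\nabla_xf(x_0,z)-\nabla_xf(x_0,y_0)$. Let $\Lambda$ be a Lipschitz constant for the gradient of the maximand. Evaluating the maximand at $x_0+q(z)/\Lambda$ gives, for $z$ near $y_0$,
\[
\Phi(z)-\Phi(y_0)\ge f(x_0,z)-f(x_0,y_0)+\|q(z)\|^2/(2\Lambda).
\]
This settles case (Q1). In the other cases, suppose that $z_k'\in Y$, $t_k:=\|z'_k-y_0\|\downarrow0$ and $\Phi(z_k')<\Phi(y_0)$. As the pair is not a strict saddle, there are $\gamma_k\downarrow0$ with
\begin{equation}\label{low}
\Phi(z)-\Phi(y_0)\ge\|q(z)\|^2/(2\Lambda)-\gamma_k\|z-y_0\|^2\qquad\forall z\in Y\cap\cB_{2t_k}(y_0).
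\end{equation}
Let $z_k$ minimize
\[
\Phi(z)+\sigma_k\|z-y_0\|^2+4\gamma_k(\|z-y_0\|-t_k)_+^2
\]
over $Y\cap\cB_{2t_k}(y_0)$, where $\sigma_k\in(0,\gamma_k]$ is so small that the value at $z_k'$ is below $\Phi(y_0)$. By \eqref{low}, the value is at least $\Phi(y_0)$ at the center and on the boundary sphere. Hence $0<r_k:=\|z_k-y_0\|<2t_k$ and $\Phi(z_k)<\Phi(y_0)$.

Now \eqref{low} gives $q(z_k)=o(r_k)$, and \eqref{chi} gives $\chi(z_k)-x_0=o(r_k)$. The first order condition at $z_k$ shows that \eqref{rad} holds with $(x_k,y_k)\equiv(x_0,y_0)$, $\hat x_k=\chi(z_k)$ and $\alpha_k=2\sigma_k+8\gamma_k(1-t_k/r_k)_+$. By Lemmas \ref{radial} and \ref{good}(i), both (Q2) and (Q3) fail, a contradiction.
\end{proof}

\subsection{Locating a strict saddle}\label{sub2}
From a stationary pair that is not optimal we now produce a mountain pass point. The cone $C$ below will keep its parameter inside the directional neighborhood.

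\begin{prop}\label{key}
Let $\bar y\in S(\bar x)$ and let $Y$ be prox-regular at $\varphi(\bo)$. There are $c,r_0>0$ with the following property. Let $(x,y)\in\Sigma\cap\cB_{r_0}(\bo)$ and $0<s:=\dist(y,S(x))\le r\le r_0$. Let $C\subseteq\R^n$ be a closed convex cone and let $\sigma>0$. Then there is a pair $(\hat x,z)$ such that, with
\[
\alpha:=1-r/\max\{r,\|z-y\|\},\qquad q:=\nabla_xf(x,z)-\nabla_xf(x,y),
\]
the following hold:
\begin{itemize}
\item[(a)] $0\in\nabla_yf(\hat x,z)+\alpha(z-y)+\NY(z)$;
\item[(b)] $\|z-y\|\le r+cs$, \ $f(x,z)\le V(x)+cs^2$ \ and \ $\dist(q,C^\circ)\le cs$;
\item[(c)] $\|\hat x-x\|\le\|q\|\le c\|z-y\|$ \ and \ $\dist(\hat x-x,C)\le\sigma$;
\item[(d)] if $\alpha=0$, then $(\hat x,z)$ is a strict saddle or is not qualified.
\end{itemize}
\end{prop}
\begin{proof}
Let $L\ge1$ bound $\|\nabla^2f\|$ on $\cB_2(\bar x)\times\cB_2(\bar y)$. Put $\tau=\min\{1/(2\rho),1/(4L)\}$ and $c_0=1+1/\tau$. Let $O$ be the ball of Lemma \ref{proj} for $\lambda=\tau$. Fix $R\in(0,1/2]$ and $r_0>0$ so small that $(1+\sqrt{2c_0})r_0\le R/4$, and that $\varphi(x,y)\in W$ and $\cB_{2R}(y-\tau\nabla_yf(x,y))\subseteq O$ for all $(x,y)\in\cB_{r_0}(\bo)$. Given the data, choose $y'\in S(x)$ with $\|y'-y\|=s$.

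\emph{Step 1: the envelope.} For $\epsilon>0$ let
\[
h(\xi):=\min_{\xi'\in C}\Big\{Ls\|\xi'\|+\frac1{2\epsilon}\|\xi-\xi'\|^2\Big\}.
\]
This Moreau envelope is convex and has a Lipschitz gradient, with $h(0)=0$ and $\nabla h(0)=0$. It satisfies
\begin{equation}\label{h}
h(\xi)\ge Ls\|\xi\|-\frac{\epsilon L^2s^2}2,\qquad h(\xi)\ge\frac{\dist^2(\xi,C)}{2\epsilon},\qquad h(\xi)\le Ls\|\xi\|\ \text{ for }\xi\in C.
\end{equation}
Define $\Phi$ by \eqref{env} with $D=\cB_1(x)$, $Z=\cB_R(y)$ and
\[
\theta(x+\xi)=\langle\nabla_xf(x,y),\xi\rangle+L\|\xi\|^2+h(\xi).
\]
Then $\chi(y)=x$, $\Phi(y)=f(x,y)$ and $\Phi\ge f(x,\cdot)$. Write $q(z)=\nabla_xf(x,z)-\nabla_xf(x,y)$. By \eqref{chi}, $\|\chi(z)-x\|\le\|q(z)\|/L\le\|z-y\|\le1/2$ on $Z$. Taylor's formula gives
\begin{equation}\label{taylor}
-\tfrac32L\|\xi\|^2\le[f(x+\xi,z)-\theta(x+\xi)]-[f(x,z)+\langle q(z),\xi\rangle-h(\xi)]\le0.
\end{equation}
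Since $\|q(y')\|\le Ls$, the upper bound and \eqref{h} give $\Phi(y')\le V(x)+\epsilon L^2s^2/2$. At $\xi=\chi(z)-x$, the upper bound gives $h(\xi)\le\langle q(z),\xi\rangle\le L$, so $\dist^2(\xi,C)\le2\epsilon L$. As $V(x)<f(x,y)$, we may fix $\epsilon$ so small that
\begin{equation}\label{gap}
\Phi(y')<\min\{f(x,y),V(x)+s^2\}
\end{equation}
and that (c) holds for every $z\in Z$, with $\hat x=\chi(z)$ and any $c\ge L$.

Next we use the lower bound in \eqref{taylor}. If $\delta:=\dist(q(z),C^\circ)$ is positive, some unit vector $e\in C$ has $\langle q(z),e\rangle=\delta$. Taking $\xi=(\delta-Ls)_+e/(3L)$, we obtain
\begin{equation}\label{grow}
\Phi(z)\ge f(x,z)+\frac{(\dist(q(z),C^\circ)-Ls)_+^2}{6L}\qquad\forall z\in Z.
\end{equation}

\emph{Step 2: the descent map.} For $z\in Z$ put
\[
\Psi(z):=\Phi(z)+\tfrac12(\|z-y\|-r)_+^2,\qquad Tz:=P(z-\tau\nabla\Psi(z)).
\]
The gradient of $\Psi$ is $3L$-Lipschitz, and $\nabla\Psi(y)=\nabla_yf(x,y)$. Hence $z\mapsto z-\tau\nabla\Psi(z)$ is $2$-Lipschitz and maps $Z$ into $O$. So $T$ is $4$-Lipschitz, $Ty=y$, and $T$ maps $\cB_{R/4}(y)$ into $Y\cap Z$. For $z\in\cB_{R/4}(y)$ and $z'\in Y\cap Z$,
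\begin{equation}\label{desc}
\begin{aligned}
\Psi(Tz)+\tfrac L2\|Tz-z\|^2&\le\Psi(z)+\langle\nabla\Psi(z),Tz-z\rangle+\tfrac1{2\tau}\|Tz-z\|^2\\
&\le\Psi(z)+\langle\nabla\Psi(z),z'-z\rangle+\tfrac1{2\tau}\|z'-z\|^2\\
&\le\Psi(z')+\tfrac1\tau\|z'-z\|^2 .
\end{aligned}
\end{equation}
Let $K:=\{z\in Y\cap Z\mid\Psi(z)\le V(x)+c_0s^2\}$. Since $f(x,\cdot)\ge V(x)$ on $Y$, \eqref{grow} shows that every $z\in K$ satisfies (b), with $c$ depending only on $L$ and $c_0$. In particular, $\|z-y\|\le r+\sqrt{2c_0}\,s\le R/4$ on $K$. By \eqref{desc} with $z'=z$, the map $T$ sends $K$ into itself and strictly decreases $\Psi$ except at fixed points.

\emph{Step 3: the mountain pass.} Since $s\le r$, we have $\Psi(y')=\Phi(y')$. By \eqref{gap} and \eqref{desc} with $z'=y'$, the connected set $T([y,y'])$ lies in $K$. It contains $y$ and $Ty'$. In the notation of Lemma \ref{pass},
\[
\ell(Ty')\le\Psi(y')<f(x,y)=\ell(y).
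\]
By that lemma, some fixed point $z\in K$ is not a local minimizer of $\Psi$ on $K$, and hence not on $Y$. Put $\hat x=\chi(z)$. From $Tz=z$ we get $-\nabla\Psi(z)\in\NY(z)$, which is (a). If $\alpha=0$, then $\Psi(z)=\Phi(z)$. As $\Psi\ge\Phi$, the point $z$ is then not a local minimizer of $\Phi$ on $Y$, and Lemma \ref{locmin} gives (d).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Necessity is clear, because a solution is not a strict saddle. Assume $(\mathrm S_u)$ and $(\mathrm J_u)$, and suppose that some $u$-sequence has $y_k\notin S(x_k)$ for all $k$. Write $x_k=\bar x+t_ku_k$ with $u_k\to u$. Choose $y_k'\in S(x_k)$ nearest to $y_k$, so that $s_k:=\|y_k-y_k'\|\downarrow0$.

For $z\in S(\bar x)$ we have $f(x_k,y_k')-f(\bar x,y_k')\le f(x_k,z)-f(\bar x,z)$. Dividing by $t_k$ and passing to the limit gives
\begin{equation}\label{dan}
\langle\nabla_xf(\bar x,z)-\nabla_xf(\bo),u\rangle\ge0\qquad\forall z\in S(\bar x).
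\end{equation}
By the assumptions, there are $\varepsilon>0$ and a closed convex cone $C$ with $u\in\inte C$ such that every $(x,y)\in\Sigma\cap\cB_\varepsilon(\bo)$ with $x-\bar x\in\inte C$ is qualified and is not a strict saddle. For $u=0$ we take $C=\R^n$. For large $k$ choose $\sigma_k>0$ with $\cB_{\sigma_k}(x_k-\bar x)\subseteq\inte C$.

Fix a small $r>0$. For large $k$, apply Proposition \ref{key} to $(x_k,y_k)$, $r$, $C$ and $\sigma_k$, and call the output $\hat x_k,z_k,\alpha_k,q_k$. By (b) and (c), $(\hat x_k,z_k)\in\cB_\varepsilon(\bo)$ and $\hat x_k-\bar x\in\inte C+C=\inte C$. So (d) forces $\alpha_k>0$. Thus $r<\|z_k-y_k\|\le r+cs_k$ and $\alpha_k\to0$.

Let $z$ be any cluster point of $z_k$. By (b) and $V(x_k)\le f(x_k,\bar y)$,
\[
z\in S(\bar x),\qquad\|z-\bar y\|=r,\qquad\nabla_xf(\bar x,z)-\nabla_xf(\bo)\in C^\circ.
\]
A nonzero vector of $C^\circ$ has negative inner product with $u\in\inte C$. So the last vector vanishes by \eqref{dan}, and therefore $q_k\to0$. As $r$ is arbitrarily small, we also see that (Q1) fails at $\bo$.

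Now take $r=r_j\downarrow0$. For each $j$ choose an index $k=k(j)$ so large that
\[
\alpha_k+\big(s_k+\|q_k\|+\|(x_k,y_k)-\bo\|\big)/r_j\le1/j.
\]
The resulting sequence satisfies \eqref{rad} with $\omega_0=\bo$. By Lemmas \ref{radial} and \ref{good}(i), (Q2) and (Q3) fail at $\bo$ as well. This contradicts the qualification of $\bo$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
Again only sufficiency needs proof. Suppose that a $(u,v)$-sequence has $0<s_k:=\dist(y_k,S(x_k))=o(t_k)$. Choose radii with $s_k=o(r_k)$ and $r_k=o(t_k)$. In the structured case, choose them good for $y_k-\lambda\nabla_yf(x_k,y_k)$, using Lemma \ref{good}(ii). Proposition \ref{key} with $r=r_k$ and $C=\R^n$ gives
\[
\|z_k-y_k\|\le r_k+cs_k,\qquad\|\hat x_k-x_k\|\le\|q_k\|\le cs_k .
\]
Hence $(\hat x_k,z_k)=\bo+t_k(u,v)+o(t_k)$. So for large $k$, either $B$ has rank $m$ at this pair, or $Y$ is structured there and the error bound holds around the pair with a fixed $\kappa$. If $\alpha_k=0$, the pair is therefore stationary and qualified, and by (d) it is a strict saddle. By $(\mathrm S_{u,v})$ this happens only finitely often. Thus eventually $r_k<\|z_k-y_k\|\le r_k+cs_k$, so $\alpha_k\downarrow0$ and \eqref{rad} holds. This contradicts Lemma \ref{radial}.
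\end{proof}

\subsection{Lower level constraints depending on $x$}
\begin{cor}\label{moving}
Replace $Y$ by $Y(x)=\{y\mid g(x,y)\le0\}$, with $g:\R^{n+m}\to\R^p$ of class $C^2$, in the definitions of $S$, $\Sigma$ and strict saddles. Let LICQ with respect to $y$ hold at $\bar y\in S(\bar x)$, with multiplier $\bar\eta$. If the system
\begin{equation}\label{kkt}
\nabla_yf(x,y)+\nabla_yg(x,y)^T\eta=0,\qquad(g(x,y),\eta)\in\gph N_{\R^p_-}
\end{equation}
is metrically subregular at $(\bo,\bar\eta)$, then the equivalences of Theorems \ref{main} and \ref{main2} hold for all $u$ and $v$.
\end{cor}
\begin{proof}
Inactive constraints play no role near $\bo$, so let $g$ consist of the active ones. Complete it to $\Theta_x(y)=(g(x,y),E(y-\bar y))$, with $E$ linear, so that $(x,y)\mapsto(x,\Theta_x(y))$ is a local $C^2$ diffeomorphism. Consider the auxiliary lower level program with objective $\tilde f(x,z)=f(x,\Theta_x^{-1}(z))$, extended by a cutoff, and with the small fixed box $\tilde Y=[-\varepsilon,0]^p\times[-\varepsilon,\varepsilon]^{m-p}$ as feasible set.

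Near $\bo$, the stationary pairs and strict saddles of the two programs correspond. Directions correspond through the derivative of the diffeomorphism, which preserves $u$. If $S(x)$ has a point near $\bar y$, the optimal values agree, so the solutions near $\bar y$ correspond as well. Hence the jump conditions pass to the auxiliary program, and under them the conclusions pass back.

Finally, write $z=(z',z'')\in\R^p\times\R^{m-p}$ and take $\eta=-\nabla_{z'}\tilde f$. The two expressions in \eqref{kkt} become $E^T\nabla_{z''}\tilde f$ and $(z',-\nabla_{z'}\tilde f)$. So the residual of \eqref{kkt} is at most a constant times that of the auxiliary stationarity system, and the latter satisfies (Q3).
\end{proof}

\subsection{A global criterion and the principal-agent problem}
When all of $Y$ is inspected, no condition on jumps is needed.

\begin{thm}\label{global}
Let $Y$ be compact and convex, let $X\subseteq\R^n$ be open, and suppose that all pairs in $\Sigma\cap(X\times Y)$ are qualified. Then all of them lie in $\gph S$ if and only if none of them is a strict saddle.
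\end{thm}
\begin{proof}
Suppose that there is no strict saddle, and let $(x,y)\in\Sigma$ with $x\in X$. In \eqref{env} take a ball $D\subseteq X$ centered at $x$, a ball $Z$ with $Y\subseteq\inte Z$, and $\theta(x+\xi)=\langle\nabla_xf(x,y),\xi\rangle+M\|\xi\|^2$ with $M\ge L$. As $M\to\infty$, we have $\chi\to x$ and $\Phi\to f(x,\cdot)$ uniformly on $Z$.

The map $Tz=P(z-\nabla\Phi(z)/(4L))$ is continuous on $Y$ and fixes $y$. As in \eqref{desc}, it strictly decreases $\Phi$ except at fixed points. For large $M$, all fixed points are local minimizers by Lemma \ref{locmin}. Since $Y$ is connected, Lemma \ref{pass} gives $f(x,y)=\ell(y)=\ell(z)\le\Phi(z)$ for all $z\in Y$. Letting $M\to\infty$ shows that $y\in S(x)$. The converse is clear.
\end{proof}

For \eqref{PA} we have $B(x,y)=-[\nabla p_1(y),\dots,\nabla p_n(y)]$. So (Q2) says that every change of action alters the output distribution to first order. Suppose that this holds on a box $Y$ of any dimension. Then the agent's first order condition is equivalent to incentive compatibility on an open set $X$ of contracts if and only if, for $x\in X$, the matrix $\nabla^2c(y)-\sum_jx_j\nabla^2p_j(y)$ is positive semidefinite on the critical cone at every stationary action $y$.

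\section{Necessary optimality conditions for (\ref{BP})}\label{nec}
Put $\phi=(G,\varphi)$ and $\Omega=\R^q_-\times\gph\NY$. We call $d=(u,v)$ \emph{critical} at $\bo$ if $\nabla\phi(\bo)d\in T_\Omega(\phi(\bo))$ and $\nabla F(\bo)d=0$. The zero direction is always critical.

\begin{thm}\label{opt}
Let $\bo$ be a local minimizer of \eqref{BP}, with $\gph\NY$ locally closed at $\varphi(\bo)$. Let $d=(u,v)$ be critical, and let $\phi(\omega)\in\Omega$ be metrically subregular at $\bo$ in direction $d$. Suppose that $(\mathrm E_{u,v})$ holds. This is the case under $(\mathrm S_u)$ and $(\mathrm J_u)$ in the setting of Theorem \ref{main}, and under $(\mathrm S_{u,v})$ and $(\mathrm J_{u,v})$ in the setting of Theorem \ref{main2}. Then $\bo$ is M-stationary in direction $d$: there are $\mu,\nu\in\R^m$ and $\beta\in\R^q_+$ with
\begin{equation}\label{M}
\begin{gathered}
0=\nabla F(\bo)+\nabla\varphi(\bo)^T(\mu,\nu)+\nabla G(\bo)^T\beta,\\
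(\mu,\nu)\in N_{\gph\NY}(\varphi(\bo);\nabla\varphi(\bo)d),\qquad\beta\perp G(\bo),\qquad\beta\perp\nabla G(\bo)d.
\end{gathered}
\end{equation}
\end{thm}
\begin{proof}
Every $(u,v)$-sequence is a $u$-sequence, so the two sufficient conditions follow from Section \ref{char}. The remaining step is known \cite{Gfr13}, \cite[Proposition 4.2]{BYYZ}, and we include it for completeness.

By $(\mathrm E_{u,v})$, we have $F\ge F(\bo)$ on the intersection of $\phi^{-1}(\Omega)$ with a directional neighborhood of $\bo$. Choose $t_k\downarrow0$ with $\dist(\phi(\bo+t_kd),\Omega)=o(t_k)$. For small $\eta>0$ and large $k$, \eqref{EB} shows that the projection of $D_k:=\cB_{\eta t_k}(\bo+t_kd)$ onto $\phi^{-1}(\Omega)$ lies in that neighborhood. Hence, for some $\kappa'>0$,
\[
\Gamma(\omega):=F(\omega)+\kappa'\dist(\phi(\omega),\Omega)\ge F(\bo)\qquad\forall\omega\in D_k.
\]
Moreover $\Gamma(\bo+t_kd)\le F(\bo)+\epsilon_k^2t_k$ for some $\epsilon_k\downarrow0$. Ekeland's principle gives $\omega_k$ within $\epsilon_kt_k$ of $\bo+t_kd$ that minimizes $\Gamma+\epsilon_k\|\cdot-\omega_k\|$ on $D_k$. By the sum and chain rules and \cite[Example 8.53]{RW},
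\[
\|\nabla F(\omega_k)+\nabla\phi(\omega_k)^T\xi_k\|\le\epsilon_k,\qquad\xi_k\in N_\Omega(b_k),\quad\|\xi_k\|\le\kappa',
\]
where $b_k$ is a point of $\Omega$ nearest to $\phi(\omega_k)$. Since $b_k=\phi(\bo)+t_k\nabla\phi(\bo)d+o(t_k)$, any cluster point $(\beta,\mu,\nu)$ of $\xi_k$ lies in $N_\Omega(\phi(\bo);\nabla\phi(\bo)d)$. Its components satisfy \eqref{M}.
\end{proof}

An SCOP reformulation along $u$ implies $(\mathrm E_{u,v})$ for every $v$, so Theorem \ref{opt} includes \cite[Theorem 4.1]{BYYZ} whenever $\gph\NY$ is locally closed.

\subsection{The case where $B$ has full rank}
In this case the hypotheses cannot be weakened if M-stationarity is to be valid on a whole directional neighborhood.

\begin{thm}\label{converse}
Let $\bar y\in S(\bar x)$, $\rank B(\bo)=m$ and $d=(u,v)\in T_{\gph S}(\bo)$. Let $Y$ be prox-regular at $\varphi(\bo)$, and structured there if $d\ne0$. The following are equivalent.
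\begin{itemize}
\item[(a)] $(\mathrm S_{u,v})$ and $(\mathrm J_{u,v})$ hold.
\item[(b)] $(\mathrm E_{u,v})$ holds.
\item[(c)] There is a directional neighborhood $\mathcal N$ of $\bo$ in direction $d$ such that, for every $C^1$ function $F$, each local minimizer $\omega\in\inte\mathcal N$ of $F$ on $\gph S$ satisfies
\[
0\in\nabla F(\omega)+\nabla\varphi(\omega)^TN_{\gph\NY}(\varphi(\omega)).
\]
\end{itemize}
\end{thm}
\begin{proof}
Theorem \ref{main2} gives (a)$\Leftrightarrow$(b). Under (b), for small $\mathcal N$, the sets $\gph S$ and $\Sigma$ agree around each $\omega\in\inte\mathcal N$. The system \eqref{stat} is metrically subregular there because $\varphi$ is a submersion. So Theorem \ref{opt}, applied at $\omega$ in direction $0$, gives (c).

Assume (c). Choose a matrix $E$ such that $(x,y)\mapsto(\varphi(x,y),Ex)$ is a local diffeomorphism at $\bo$. With $\lambda$ as in Section \ref{pre}, put
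\[
\pi(x,y):=(y-\lambda\nabla_yf(x,y),Ex)\in\R^n.
\]
In the local coordinates $(a,b,y)$ with $(a,b)=\pi(x,y)$, the set $\Sigma$ is given by $y=P(a)$. So the restriction of $\pi$ to $\Sigma$ has a Lipschitz local inverse $\psi$, defined near $\pi(\bo)$.

Let $e=\nabla\pi(\bo)d$. If $d\ne0$, then $P$, and hence $\psi$, is directionally differentiable. As $d$ is tangent to $\Sigma$, we then have $\psi'(\pi(\bo);e)=d$, and so $e\ne0$. In all cases, $\psi$ maps the interior $\mathcal O$ of a small convex directional neighborhood of $\pi(\bo)$ in direction $e$ into $\inte\mathcal N$.

The set $A:=\{p\in\mathcal O\mid\psi(p)\in\gph S\}$ is closed in $\mathcal O$. It is nonempty because $d\in T_{\gph S}(\bo)$. Suppose that $A\ne\mathcal O$. Then $A$ has a boundary point in $\mathcal O$, and a point $p^*\in\mathcal O\setminus A$ close to it has a nearest point $p\in A$. The pair $\omega=\psi(p)$ is a local minimizer of $F=\frac12\|\pi-p^*\|^2$ on $\gph S$. Write $p^*-p=(w,w')$. By (c),
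\[
\nabla\varphi(\omega)^T(w,\lambda w)+(E^Tw',0)\in\nabla\varphi(\omega)^TN_{\gph\NY}(\varphi(\omega)).
\]
By the choice of $E$, this gives $w'=0$ and $(w,\lambda w)\in N_{\gph\NY}(\varphi(\omega))$. The linear change $(y,\zeta)\mapsto(y+\lambda\zeta,y)$ locally turns $\gph\NY$ into $\gph P$, and turns this normal into $(w,0)$. Since $P$ is Lipschitz, $w=0$. Thus $p^*=p$, a contradiction.

Hence $A=\mathcal O$. As $\pi$ eventually maps every $(u,v)$-sequence into $\mathcal O$, (b) follows.
\end{proof}

\subsection{An example}
\begin{example}
Consider the lower level program \eqref{corner} at $\bo=0$. Since $f=\frac12(y_1+y_2)^2+y_1y_2-\langle x,y\rangle$, every $y\in S(x)$ satisfies $y_1+y_2=\max\{x_1,x_2,0\}$. Here $B=-I$ and $Y$ is structured. The systems below are given by affine maps and finite unions of polyhedra, so they are metrically subregular \cite{Rob}.

(a) Let $F=y_1+y_2-x_2$, and let $G\le0$ express $3x_1=2x_2$. The origin is optimal. The critical directions are the nonnegative multiples of $(u,v)=((2,3),(0,3))$. The stationary pairs $t((2,3),(2,0))$ are not in $\gph S$, so there is no SCOP reformulation along $u$ or along $0$. Therefore \cite[Theorem 4.1]{BYYZ} applies in no critical direction.

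On the other hand, every $(u,v)$-sequence eventually has $y=(0,x_2)$ with $x_2>x_1>0$. So $(\mathrm S_{u,v})$ and $(\mathrm J_{u,v})$ hold, and Theorem \ref{opt} applies. The multipliers are $\mu=(1,0)$, $\nu=(0,1)$ and $\beta=0$.

(b) Let $F=2(y_1+y_2)-x_1-x_2$, with no constraint $G$. The origin is again optimal. The equation in \eqref{M} forces $\mu=\nu=(1,1)$, whereas all limiting normals to $\gph\NY$ satisfy $\mu_i\nu_i\le0$. So M-stationarity fails. In the critical direction $0$, $(\mathrm J_{u,v})$ holds and $(\mathrm S_{u,v})$ fails. In the critical direction $((1,1),(1,0))$, $(\mathrm S_{u,v})$ holds and $(\mathrm J_{u,v})$ fails. Hence neither condition can be dropped.
\end{example}

\section{Conclusion}
For a prox-regular lower level feasible set, and under a qualification as weak as metric subregularity, strict saddles and jumps are the only obstructions to the directional first order approach. Local uniqueness of the stationary point is not needed.

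Two limitations remain. First, our conditions concern the stationary pairs in a directional neighborhood, and not the reference point alone. Second, the optimality condition still refers to a critical direction. This cannot be avoided for the conclusion \eqref{M}: in Mirrlees' example the reformulation is valid along a nonzero direction, yet the optimal solution is not M-stationary \cite[Section 1.3]{BYYZ}.

\end{document}
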